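# High-Precision Solution of Generalized Multiplicative Programs with Few Constraints and a Low-Rank Reversed Constraint: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

We study generalized nonlinear multiplicative programs with arbitrarily many variables, a fixed number of constraints, and one reversed constraint of fixed rank. Exponents are integers written in unary. For problems over the positive orthant, we compute a globally $\epsilon$-optimal, $\epsilon$-feasible point in time polynomial in the input length, $\log(1/\epsilon)$, and a given bound $\kappa$ on the imbalance of the exponent matrix. The algorithm rests on an analytic continuation of the Lagrangian minimizer whose radius does not depend on the coefficients. We then classify all finite sets of monomial shapes containing $y_1$ and $1/y_1$. With a bounded number of factors, the problem is polynomial if every shape is a power of $y_1$, $y_1y_2$, or $y_1/y_2$, and NP-hard otherwise. With arbitrarily many factors, it is polynomial for the shapes $y_1^{\pm1}$ alone, and NP-hard otherwise. Bounds on all variables can be met to tolerance $\eta$ at a cost polynomial in $1/\eta$, but not in $\log(1/\eta)$ unless P = NP.

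## 1. Introduction

The subject of this paper is the problem

$$
(\mathrm{MP})\quad
\begin{cases}
\min & f_0(y)\\
\text{s.t.} & f_j(y)\le 1,\quad j=1,\dots,p,\\
& f_{p+1}(y)\ge 1,\\
& y\in\Omega_0,
\end{cases}
\tag{1}
$$

in which

$$
f_j(y)=\beta_j\,y^{c_j}\prod_{k\in\mathcal K_j}\Big(\sum_{l}\beta_{kl}\,y^{a_{kl}}\Big)^{\gamma_k}.
\tag{2}
$$

Here $y^a=\prod_{i=1}^n y_i^{a_i}$, and all $\beta_j,\beta_{kl},\gamma_k$ are positive. We call the sums *brackets* and $\beta_jy^{c_j}$ the *prefactor*. The set $\Omega_0$ is either a box $\{y^L\le y\le y^U\}$ with $y^L>0$, or the positive orthant, in which case the instance is called *free*. The *rank* $r$ is the dimension of the span of the exponent vectors occurring in $f_{p+1}$.

Problem (MP) belongs to reversed geometric programming [2] and reverse convex programming [3]: in the variables $\ln y$, only the constraint on $f_{p+1}$ is nonconvex. Yang, Shen, and Pei [1] proposed a branch-and-bound algorithm for it and studied the running time experimentally. Their work raises a basic question. For which instances, with $n$ unrestricted, can a global solution be found in time polynomial in the input length and the number of accurate digits?

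Low rank alone does not give such a bound. Quadratic programming with one negative eigenvalue is NP-hard [5], as is minimizing a product of two linear functions over a polytope [6]. The approximation schemes for low-rank objectives [7, 8] are polynomial in $1/\epsilon$, and hence exponential in the number of digits. Branching on relaxations that are convex in $\ln y$ has the same limitation. Even for $\min\{y_1+y_2:y_1+y_2\ge2\}$, a node containing two optimal points at distance $\Delta$ near $(1,1)$ has a gap of order at least $\Delta^2$. Relative entropy relaxations [4] apply to general signomials, but do not supply a polynomial bound either.

Polynomial dependence on $\log(1/\epsilon)$ is known for convex geometric programs under suitable hypotheses [9, 10], for a fixed number of quadratic constraints [11, 12], and for one signomial with $n+2$ terms [13]. To our knowledge, no such result covers nonconvex problems (MP) with unrestricted numbers of variables, terms, and brackets.

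We prove the following for fixed $p$ and $r$, rational coefficients in binary, and integer exponents in unary. Constraints are satisfied to relative tolerance $\epsilon$.

1. Free instances can be solved in time polynomial in the input length, $\log(1/\epsilon)$, and a given imbalance bound $\kappa$ (Theorem 9). For a box, the same holds if the bounds may be violated by a factor $e^\eta$, at a cost polynomial in $1/\eta$ (Theorem 7).
2. Free instances are polynomially solvable when the brackets of $f_0,\dots,f_p$ are arbitrarily many nonnegative combinations of $1$, $y_i$, and $1/y_i$. They are also polynomially solvable with boundedly many brackets whose terms are bounded powers of $y_i$, $y_iy_j$, and $y_i/y_j$. In each case, admitting any other monomial shape makes the problem NP-hard, already for $p=r=2$ (Theorem 12).
3. It is NP-hard to minimize, to high precision, a posynomial with terms $y_i^{\pm1}$ and $y_i/y_j$ over a box subject to $y_1+y_2\ge2$ (Theorem 11). Without the box, this problem is polynomially solvable.

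Several ingredients are known. Parametrizing a low-rank problem by convex subproblems is classical [14]. Weight-independent bounds on projections, and imbalance measures, come from least squares and linear programming [15–17]. Using a complex neighborhood to obtain approximations of logarithmic degree is the principle of Barvinok's interpolation method [18].

The new step is Theorem 5. The Lagrangian minimizer can be exponentially sensitive to its multipliers. We cover the multiplier space by polynomially many cones, and show that in logarithmic coordinates on each cone the minimizer is holomorphic with an inverse polynomial radius.

Section 2 reduces (MP) to a search over $p+r+1$ multipliers. Section 3 develops the subdivision, the continuation, and the polynomial models. Section 4 states and analyzes the algorithm. Section 5 proves the classification, and Section 6 concludes.

## 2. Equivalent Reformulation

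Throughout, $c_j$ and $a_{kl}$ are integer vectors, the $\gamma_k$ are positive integers, and the other data are rational. The input length $L$ counts exponents in unary and all other numbers in binary. The tolerances $\epsilon,\eta\in(0,1)$ are powers of $1/2$. We write $v^*$ for the infimum of (MP), with $v^*=\infty$ if it is infeasible. A point is *$\epsilon$-feasible* if

$$
f_j(y)\le e^{\epsilon}\quad(1\le j\le p),\qquad f_{p+1}(y)\ge e^{-\epsilon}.
$$

Number the brackets of $f_0,\dots,f_p$ from $1$ to $q$, put $N=n+q$, and let

$$
\mathcal A=\{(a_{kl},-e_k):k\le q,\ \text{all } l\}\cup\{(e_i,0):i\le n\}\subset\mathbb Z^N .
\tag{3}
$$

This set spans $\mathbb R^N$. A nonzero integer vector with coprime entries is *elementary* if it is orthogonal to $N-1$ linearly independent members of $\mathcal A$. An *imbalance bound* is an integer $\kappa$ such that $\|g\|_\infty\le\kappa$ for every elementary $g$. This is a variant of the circuit imbalances in [17].

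By Cramer's rule, the largest absolute subdeterminant of $\mathcal A$ is such a bound, so $\kappa=1$ works in the totally unimodular case. The definition does not involve the coefficients, the prefactors, the $\gamma_k$, or $f_{p+1}$. The algorithm receives $\kappa$ with the instance.

We fix $p$ and $r$ and put $d=p+r+1$. The letter $P$ denotes a polynomial in $L,\kappa,1/\eta,\log(1/\epsilon)$ that depends only on $p$ and $r$, and may change between occurrences. Norms without a subscript are maximum norms. Until Section 4.2, $\Omega_0$ is a box.

Set $x=\ln y$ and $\Omega=[x^L,x^U]=\ln\Omega_0$, and define

$$
\ell_{kl}(x)=a_{kl}\cdot x+\ln\beta_{kl},\qquad G_k=\ln\sum_l e^{\ell_{kl}},
$$

$$
F_j(x)=\ln\beta_j+c_j\cdot x+\sum_{k\in\mathcal K_j}\gamma_kG_k(x).
$$

Let $B$ be an $r\times n$ matrix whose rows are independent exponent vectors of $f_{p+1}$. Then $F_{p+1}(x)$ depends only on $Bx$. With $K=6n/\eta$, put

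$$
\Psi(x)=\sum_{i=1}^n\big(e^{K(x_i-x_i^U)}+e^{K(x_i^L-x_i)}\big),\qquad F_{p+2}=\ln\frac{\Psi}{2n}.
$$

We have $F_{p+2}\le0$ on $\Omega$. Conversely, $F_{p+2}(x)\le1$ implies that $x$ is within distance $\eta$ of $\Omega$. All of $F_0,\dots,F_{p+2}$ are convex and $P$-Lipschitz.

For $\theta=(\lambda,\nu)\in\Theta=\mathbb R_{\ge0}^{p+1}\times\mathbb R^r$, define

$$
x(\theta)=\arg\min_{x\in\mathbb R^n}\Big\{\Psi(x)+\sum_{j=0}^p\lambda_jF_j(x)+\nu\cdot Bx\Big\}.
\tag{4}
$$

**Lemma 1.** *The minimizer in (4) exists and is unique. Moreover,*

$$
\|x(\theta)\|\le P+\ln(1+\|\theta\|),\qquad \|x(\theta)-x(\theta')\|\le2^P\|\theta-\theta'\|.
$$

*Proof.* The Hessian of $\Psi$ is diagonal, with entries at least $2K^2e^{-K(x_i^U-x_i^L)/2}\ge2^{-P}$. So the objective is strongly convex with modulus at least $2^{-P}$. Changing $\theta$ to $\theta'$ changes its gradient by at most $P\|\theta-\theta'\|$ everywhere. This gives the second estimate.

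Stationarity gives $\|\nabla\Psi(x(\theta))\|\le P\|\theta\|$. If $x_i>x_i^U$, then $\partial_i\Psi\ge e^{x_i-x_i^U}-1$, and the case $x_i<x_i^L$ is symmetric. This gives the first estimate. ∎

Put $\delta=\epsilon/6$. The next result shows that, up to tolerance, it suffices to search the $d$-parameter family (4).

**Theorem 2.** *For every $x^\circ\in\Omega$ there is $\theta\in\Theta$ with $\|\theta\|\le2^P$ such that $x=x(\theta)$ satisfies*

$$
F_j(x)\le F_j(x^\circ)+\delta\quad(0\le j\le p),\qquad F_{p+1}(x)=F_{p+1}(x^\circ),\qquad F_{p+2}(x)\le0.
$$

*Proof.* Minimize $\Psi$ subject to $Bx=Bx^\circ$ and $F_j(x)\le F_j(x^\circ)+\delta$ for $0\le j\le p$. The point $x^\circ$ is a Slater point. Hence the minimizer $\hat x$ has Lagrange multipliers $\theta=(\lambda,\nu)$, and $\hat x=x(\theta)$. Comparing the Lagrangian at $\hat x$ and $x^\circ$ gives

$$
0<\Psi(\hat x)\le\Psi(x^\circ)-\delta\sum_j\lambda_j .
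$$

Thus $\Psi(\hat x)\le2n$ and $\sum_j\lambda_j\le2n/\delta$. In particular, $\|\nabla\Psi(\hat x)\|\le2nK$. Finally,

$$
B^{\mathsf T}\nu=-\nabla\Psi(\hat x)-\sum_j\lambda_j\nabla F_j(\hat x).
$$

Since $B$ is an integer matrix of full row rank, Cramer's rule gives $\|\nu\|\le2^P$. ∎

## 3. Key Strategies of the Algorithm

A grid based on Lemma 1 would have exponentially many points. We avoid it by subdividing $\Theta$, continuing $x(\theta)$ analytically on each piece, and interpolating.

### 3.1. Conical Subdivision

Let $A$ be the $M\times N$ matrix with a row $(a_{kl},-e_k)$ for each term of the brackets $k\le q$, and a row $(\pm Ke_i,0)$ for each term of $\Psi$. It has rank $N$. Let $b\in\mathbb R^M$ list the logarithms of the coefficients of these terms. Write $j(k)$ for the index with $k\in\mathcal K_{j(k)}$, and define an integer $N\times d$ matrix $S$ by

$$
S\theta=-\Big(\sum_{j=0}^p\lambda_jc_j+B^{\mathsf T}\nu,\ \ (\lambda_{j(k)}\gamma_k)_{k\le q}\Big).
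$$

For $\lambda>0$, consider the following equation in $\zeta=(x,z)$, with the exponential taken entrywise:

$$
A^{\mathsf T}\exp(A\zeta+b)=S\theta .
\tag{5}
$$

Its last $q$ components say that $z_k=G_k(x)-\ln(\lambda_{j(k)}\gamma_k)$. After substitution, the first $n$ components are the stationarity conditions of (4). So (5) has exactly one real solution, and its $x$-part is $x(\theta)$.

Put $H=1+\kappa\sum_{i,j}|S_{ij}|$. For every elementary $g$, the vector $S^{\mathsf T}g$ is integral and has norm at most $H$.

Call a tuple $C=(\vartheta^1,\dots,\vartheta^d)$ of linearly independent integer vectors in $\Theta$ *admissible* if

- its entries have absolute value at most $d!H^d$, and
- no $h\in\mathbb Z^d$ with $\|h\|\le H$ satisfies $h\cdot\vartheta^s>0>h\cdot\vartheta^{s'}$ for some $s,s'$.

Since $d$ is fixed, all admissible tuples can be listed in time $P$. For each one, define

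$$
\theta_C(t)=\sum_{s=1}^de^{t_s}\vartheta^s,\qquad X_C(t)=x(\theta_C(t)),\qquad \varphi_{C,j}=F_j\circ X_C .
$$

Linear independence implies that $\theta_C(t)$ has $\lambda>0$ for all real $t$. Admissibility excludes cancellation: for every real $t$ and every multiple $g$ of an elementary vector,

$$
\sum_{s=1}^de^{t_s}\,|g\cdot S\vartheta^s|=|g\cdot S\theta_C(t)|.
\tag{6}
$$

**Lemma 3.** *There is an integer $R\le P$ such that, for every $x^\circ\in\Omega$, some admissible $C$ and some $t\in[-R,R]^d$ satisfy*

$$
\begin{aligned}
\varphi_{C,j}(t)&\le F_j(x^\circ)+2\delta\quad(0\le j\le p),\\
\varphi_{C,p+1}(t)&\ge F_{p+1}(x^\circ)-\delta,\qquad \varphi_{C,p+2}(t)\le\delta .
\end{aligned}
$$

*Proof.* Cut $\mathbb R^d$ by all hyperplanes through the origin with integer normals of norm at most $H$. The coordinate hyperplanes are among them, so $\Theta$ is a union of closed, pointed, full-dimensional cells. By Cramer's rule, their extreme rays have integer generators of norm at most $d!H^d$. Any $d$ independent generators of one cell form an admissible tuple. By Carathéodory's theorem, the cones spanned by these tuples cover $\Theta$.

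Write the multiplier of Theorem 2 as $\sum_s\sigma_s\vartheta^s$ in one of these cones. Then $0\le\sigma_s\le2^P$. By Lemma 1, adding a suitable number $2^{-P}$ to each $\sigma_s$ changes every $F_j(x(\theta))$ by at most $\delta$. Take $t_s$ to be the logarithm of the new $\sigma_s$. ∎

### 3.2. Analytic Continuation

Let $\alpha$ be the largest $\ell_1$-norm of a row of $A$ or of an exponent vector of $f_{p+1}$. Put

$$
\chi=M\alpha\kappa,\qquad \rho=\frac1{16\chi^3}.
$$

Neither number depends on the coefficients. A *basis* is a set $I$ of $N$ independent rows of $A$. We denote the rows of $A$ by $A_l$, and the columns of $A_I^{-1}$ by $g_i$, $i\in I$.

**Lemma 4.** *Let $w\in\mathbb R^M$ be positive and $W=\operatorname{diag}(w)$.*

*(i) The matrix $\Pi=A(A^{\mathsf T}WA)^{-1}A^{\mathsf T}W$ has operator norm at most $\chi$ for the maximum norm.*

*(ii) If the basis $I$ maximizes $\prod_{i\in I}w_i$, then $|g_i\cdot A^{\mathsf T}w|\le\chi w_i$ for all $i\in I$.*

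*Proof.* For any basis, $g_i=g/(A_i\cdot g)$ with $g$ elementary. The denominator is a nonzero integer, so $|A_l\cdot g_i|\le\alpha\kappa$ for all $l$.

Cramer's rule and the Cauchy–Binet formula give the least squares identity [15]

$$
(A^{\mathsf T}WA)^{-1}A^{\mathsf T}Wv=\sum_I\pi_IA_I^{-1}v_I ,
$$

where the $\pi_I$ sum to one and are proportional to $\det(A_I)^2\prod_{i\in I}w_i$. Hence $\|\Pi v\|\le N\alpha\kappa\|v\|$, which proves (i).

If $A_l\cdot g_i\ne0$, then replacing $i$ by $l$ in $I$ gives a basis. For a maximizing basis this forces $w_l\le w_i$. Summing $w_l\,|A_l\cdot g_i|$ over $l$ proves (ii). ∎

**Theorem 5.** *Let $C$ be admissible and $t^\circ\in\mathbb R^d$. Then $X_C$ and $\varphi_{C,0},\dots,\varphi_{C,p+2}$ extend holomorphically to the polydisc $\{t\in\mathbb C^d:\|t-t^\circ\|<\rho\}$. On this polydisc,*

$$
\|X_C(t)-X_C(t^\circ)\|\le\frac1{4\chi},\qquad |\varphi_{C,j}(t)-\varphi_{C,j}(t^\circ)|\le P.
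$$

*Proof.* Let $\zeta^\circ$ solve (5) for $\theta^\circ=\theta_C(t^\circ)$. Put $w=\exp(A\zeta^\circ+b)$, so that $A^{\mathsf T}w=S\theta^\circ$. Choose $I$ as in Lemma 4(ii), and define

$$
u_i(t)=\frac{g_i\cdot S(\theta_C(t)-\theta^\circ)}{w_i}\quad(i\in I),\qquad u_l(t)=0\quad(l\notin I).
$$

Every vector $v$ equals $\sum_{i\in I}(g_i\cdot v)A_i$. Therefore

$$
S\theta_C(t)=A^{\mathsf T}W(\mathbf 1+u(t)).
\tag{7}
$$

On the polydisc, $|e^{t_s}-e^{t_s^\circ}|\le2\rho e^{t_s^\circ}$. By (6) and Lemma 4(ii),

$$
|u_i(t)|\le\frac{2\rho}{w_i}\sum_se^{t_s^\circ}|g_i\cdot S\vartheta^s|
=\frac{2\rho}{w_i}\,|g_i\cdot A^{\mathsf T}w|\le\frac1{8\chi^2}.
\tag{8}
$$

This holds however small $w_i$ is.

Consider the map

$$
\mathcal T_t(h)=\Pi\big(u(t)-(e^h-\mathbf 1-h)\big)
$$

on the ball $\|h\|\le1/(4\chi)$ in $\mathbb C^M$. On this ball $|e^{h_l}-1|\le1/(2\chi)$. By Lemma 4(i), $\mathcal T_t$ has Lipschitz constant at most $1/2$. By (8), $\|\mathcal T_t(0)\|\le1/(8\chi)$. So $\mathcal T_t$ is a contraction of the ball into itself.

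Its iterates from zero are holomorphic in $t$, are real for real $t$, and converge uniformly. The fixed point $h(t)$ is therefore holomorphic, and real for real $t$. It lies in the range of $A$, so $h(t)=A\Delta(t)$ with $\Delta$ holomorphic.

Since $A^{\mathsf T}W\Pi=A^{\mathsf T}W$, the fixed point equation and (7) give

$$
A^{\mathsf T}We^{h(t)}=S\theta_C(t).
$$

Thus $\zeta^\circ+\Delta(t)$ solves (5). For real $t$, its $x$-part is $X_C(t)$ by uniqueness. This is the required extension. The rows $(Ke_i,0)$ of $A$ show that the $x$-part of $\Delta(t)$ has norm at most $1/(4\chi)$.

Consequently, the exponent of each term in a bracket or in $\Psi$ changes by at most $1/4$ in modulus. Each of these sums, divided by its value at $t^\circ$, is a convex combination of numbers within $e^{1/4}-1<1/2$ of $1$. The logarithm of this ratio is holomorphic and has modulus at most $1$. Adding these logarithms with the weights $\gamma_k$, together with the prefactors, proves the assertion for $\varphi_{C,j}$. ∎

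### 3.3. Polynomial Models

Put $\Lambda=2\cdot6^d$, and divide $[-R,R]^d$ into cubes of side $\rho/\Lambda$. There are at most $P$ cubes.

**Lemma 6.** *For each admissible $C$ and each cube $Q$, one can compute in time $P$ rational polynomials $\psi_0,\dots,\psi_{p+2}$ of degree $O(\log(P/\delta))$ such that $|\psi_j-\varphi_{C,j}|\le\delta$ on $Q$.*

*Proof.* Rescale $Q$ to $[0,1]^d$. By Theorem 5, $\varphi_{C,j}-\varphi_{C,j}(0)$ is holomorphic and bounded by $P$ on the polydisc of radius $\Lambda$. Apply Cauchy's estimate on complex lines through zero. It shows that the Taylor polynomial of total degree $D$ has error at most $P\Lambda^{-D}$ on $[0,1]^d$.

Lagrange interpolation at $0,1/D,\dots,1$ has operator norm at most

$$
\sum_{i=0}^D\frac{D^D}{i!\,(D-i)!}=\frac{(2D)^D}{D!}\le6^D .
$$

Interpolate on the product grid, using rational values with errors at most $6^{-dD}\delta/2$. Interpolation reproduces the Taylor polynomial, so the total error is at most

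$$
(1+6^{dD})P\Lambda^{-D}+\frac\delta2\le2P\,2^{-D}+\frac\delta2 .
$$

This is at most $\delta$ for some $D=O(\log(P/\delta))$.

It remains to compute the values. At each node $\|\theta\|\le2^P$, so $x(\theta)$ lies in a ball of radius $P$ by Lemma 1. On that ball, the objective of (4) and its gradient are bounded by $2^P$, and can be evaluated to polynomially many bits in polynomial time. The ellipsoid method [19] minimizes this convex function to any prescribed error $2^{-P}$ in polynomial time. Strong convexity converts this into the required accuracy in $x(\theta)$, and hence in $F_j(x(\theta))$. ∎

## 4. Algorithm and Its Complexity

We use the following fact from real algebraic geometry [20]. Consider rational polynomial inequalities in a fixed number of variables, restricted to a rational cube. Their solvability can be decided, and a point within $2^{-E}$ of a solution can be found, in time polynomial in their number, their degrees, their bit length, and $E$.

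### 4.1. Algorithm Statement

*Step 1 (initialization).* Form $A$, $B$, and $S$, and compute $H$, $R$, and $\rho$.

*Step 2 (subdivision).* List all pairs $(C,Q)$ of an admissible tuple and a cube.

*Step 3 (interpolation).* For each pair, compute the polynomials of Lemma 6.

*Step 4 (solving the models).* For each pair, test whether the set

$$
Z=\{t\in Q:\ \psi_j(t)\le3\delta\ \ (j=1,\dots,p,\ p+2),\ \ \psi_{p+1}(t)\ge-3\delta\}
$$

is empty. If all these sets are empty, report that (MP) is infeasible.

*Step 5 (output).* Bisect on the value of $\psi_0$ to select a pair $(C,Q)$ and a point $t^*\in Z$ whose value is within $\delta$ of the least value over all pairs. Return a rational $y$ so close to $\exp X_C(t^*)$ that $|F_j(\ln y)-\varphi_{C,j}(t^*)|\le\delta$ for every $j$.

**Theorem 7.** *Fix $p$ and $r$. Given an instance with a box and an imbalance bound $\kappa$, the algorithm uses a number of bit operations polynomial in $L$, $\kappa$, $1/\eta$, and $\log(1/\epsilon)$. It either correctly reports infeasibility or returns an $\epsilon$-feasible point $y$ with*

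$$
f_0(y)\le e^\epsilon v^*,\qquad e^{-\eta}y^L\le y\le e^{\eta}y^U .
$$

*Proof.* There are at most $P$ models. Each has $d$ variables, and degree and bit length at most $P$. Also $|\psi_0|\le P$ on its cube. So Steps 4 and 5 need only polynomially many tests of the kind quoted above. By Lemma 1, polynomially many bits of $t^*$ suffice to compute $y$.

Any returned point satisfies $F_j\le5\delta$ for $j=1,\dots,p,p+2$, and $F_{p+1}\ge-5\delta$. It is therefore $\epsilon$-feasible and lies in the enlarged box.

Suppose that (MP) is feasible, and let $x^\circ$ be optimal. The point $t$ given by Lemma 3 belongs to one of the sets $Z$, and satisfies $\psi_0(t)\le F_0(x^\circ)+3\delta$. So the algorithm does not report infeasibility. The bisection, the model error, and the rounding each add at most $\delta$. Hence $F_0(\ln y)\le F_0(x^\circ)+6\delta=\ln v^*+\epsilon$. ∎

### 4.2. Instances without Bounds

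To *solve a free instance to tolerance $\epsilon$* means to report correctly that it is infeasible, or to return an $\epsilon$-feasible rational $y>0$ with

$$
f_0(y)\le e^\epsilon\max\{v^*,\epsilon\}.
$$

The maximum allows for an infimum equal to zero. We assume neither attainment nor a constraint qualification. In this subsection $\eta=1/2$.

**Lemma 8.** *For every feasible point $x^\circ$ of a free instance, there is an $(\epsilon/4)$-feasible point $x$ with*

$$
\|x\|\le P,\qquad F_0(x)\le v+\epsilon/4,\qquad\text{where } v=\max\{F_0(x^\circ),\ln\epsilon\}.
$$

*The bound $P$ does not depend on $x^\circ$.*

*Proof.* Let $E=\ln(P/\epsilon)$ with $P$ sufficiently large. We construct a polyhedron in the variables $(x,z)$ that contains $(x^\circ,z^\circ)$, where $z_k^\circ=G_k(x^\circ)$.

For every term of a bracket $k\le q$, require

$$
\ell_{kl}(x)-z_k\le\max\{\ell_{kl}(x^\circ)-z_k^\circ,\,-E\}.
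$$

These inequalities imply $G_k(x)\le z_k+Le^{-E}$. Also require

$$
\ln\beta_j+c_j\cdot x+\sum_{k\in\mathcal K_j}\gamma_kz_k\le
\begin{cases}v,&j=0,\\0,&1\le j\le p.\end{cases}
\tag{9}
$$

For each bracket $k$ of $f_{p+1}$, let $\ell_k^*$ be one of the $\ell_{kl}$ that is largest at $x^\circ$. Put $\sigma_k=(G_k-\ell_k^*)(x^\circ)\in[0,\ln L]$. Whenever $(\ell_{kl}-\ell_k^*)(x^\circ)\ge-E$, require

$$
(\ell_{kl}-\ell_k^*)(x)\ge(\ell_{kl}-\ell_k^*)(x^\circ).
$$

Then $G_k(x)\ge\ell_k^*(x)+\sigma_k-2Le^{-E}$. Require in addition

$$
\ln\beta_{p+1}+c_{p+1}\cdot x+\sum_{k\in\mathcal K_{p+1}}\gamma_k(\ell_k^*(x)+\sigma_k)\ge0 .
$$

Finally, restrict $x$ to a closed orthant containing $x^\circ$.

Every point of this polyhedron satisfies the asserted inequalities for $F_0,\dots,F_{p+1}$. The polyhedron is nonempty and its normals span $\mathbb R^N$, so it has a vertex. Except for $v$, all right-hand sides are at most $P$ in absolute value. The normals are either members of $\pm\mathcal A$ or additional integer vectors of norm at most $P$. The additional vectors span a space of dimension at most $d$.

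Take $N-1$ independent normals, of which $s\le d$ are additional. The space orthogonal to the others has dimension $s+1$ and has a basis of elementary vectors. To obtain such a basis, complete those normals to a basis from $\mathcal A$ and rescale the appropriate columns of the inverse matrix. In this basis, the additional normals impose $s$ equations with integer coefficients bounded by $P$. Since $s\le d$, Cramer's rule gives a nonzero integer vector of norm at most $P$ orthogonal to all $N-1$ normals.

As in Lemma 4, the inverse of every nonsingular matrix of normals therefore has entries bounded by $P$. So a vertex has norm at most $P$ whenever all right-hand sides do.

First omit the inequality $j=0$ in (9). We obtain a vertex of norm at most $P$, at which the left-hand side of that inequality is at most a polynomial $P_1$. If $v\ge P_1$, this vertex suffices. Otherwise $\ln\epsilon\le v<P_1$, and any vertex of the full polyhedron suffices. ∎

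**Theorem 9.** *Fix $p$ and $r$. Given an imbalance bound $\kappa$, a free instance of (MP) can be solved to tolerance $\epsilon$ in time polynomial in $L$, $\kappa$, and $\log(1/\epsilon)$.*

*Proof.* Relax every constraint by the factor $1+\epsilon/2\ge e^{\epsilon/4}$. Add a box $[2^{-P},2^P]^n$ containing the points $e^x$ of Lemma 8. The new instance has polynomial length and the same imbalance bound. If the original instance is feasible, so is the new one, and its optimal value is at most $e^{\epsilon/4}\max\{v^*,\epsilon\}$. Apply Theorem 7 with tolerance $\epsilon/2$. ∎

## 5. Tractable and Intractable Classes

A *shape* is a monomial $y_1^{a_1}\cdots y_s^{a_s}$ with $s\ge1$ and nonzero integer exponents. It is *balanced* if $s=1$, or if $s=2$ and $|a_1|=|a_2|$. The balanced shapes are thus the powers of $y_1$, $y_1y_2$, and $y_1/y_2$.

Fix a finite set $\mathcal M$ of shapes containing $y_1$ and $1/y_1$. An *$\mathcal M$-instance* is a free instance in which every term in a bracket of $f_0,\dots,f_p$ is a constant, or a multiple of a shape in $\mathcal M$ evaluated at distinct variables. The prefactors and the terms of $f_{p+1}$ are unrestricted. Let $T$ be the largest number of brackets in one of $f_0,\dots,f_p$.

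### 5.1. Classes with Small Imbalance

**Lemma 10.** *If $\mathcal M=\{y_1,1/y_1\}$, then $\kappa=1$ is an imbalance bound. If all shapes in $\mathcal M$ are balanced and $q$ is fixed, then there is an imbalance bound $\kappa=O(n^q)$, with a constant depending only on $\mathcal M$ and $q$.*

*Proof.* The solution space of equations of the forms $g_i=0$ and $g_i=\pm g_j$ is closed under taking entrywise signs. If it is a line, it is therefore spanned by a vector with entries $0,\pm1$. For $\mathcal M=\{y_1,1/y_1\}$, all members of $\mathcal A$ give equations of these forms. This proves the first claim.

For the second, let $g=(g_x,g_z)$ be elementary, and consider $N-1$ independent vectors that define it. If their $x$-parts have rank below $n$, then $g_z=0$, and the preceding argument gives $\|g\|=1$.

Otherwise, choose $n$ of the vectors whose $x$-parts form a nonsingular matrix $X$. Each row of $X$ is a multiple of $e_i$ or $e_i\pm e_j$. The multiplier divides the product $m_0$ of all absolute exponents in $\mathcal M$. Each column of $X^{-1}$ is a multiple of a $0,\pm1$ vector. It follows that $2m_0X^{-1}$ is integral, and that the entries of $X^{-1}$ are at most $1$ in absolute value.

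The chosen equations thus give $g_x=Yg_z$, where $2m_0Y$ is an integer matrix with entries $O(n)$. After multiplication by $2m_0$, the remaining equations become $q-1$ independent equations for $g_z$ with integer coefficients $O(n)$. They have a nonzero integer solution $g_z'$ of norm $O(n^{q-1})$. The integer vector $2m_0(Yg_z',g_z')$ is parallel to $g$ and has norm $O(n^q)$. ∎

The first class contains all products of nonnegative affine forms. The second contains the matrix balancing and scaling functions $\sum\beta_{ij}y_i/y_j$ and $\sum\beta_{ij}y_iy_j$. Examples 10–15 of [1] use only balanced shapes, once prefactors are extracted and denominators in the exponents are cleared.

### 5.2. Hardness Caused by the Bounds

**Theorem 11.** *Fix an integer $c\ge1$. Suppose we are given a box $\Omega_0$, a tolerance $\epsilon$ in binary, and a posynomial $\Phi$ whose terms are rational multiples of $y_i$, $1/y_i$, and $(y_i/y_j)^c$. It is NP-hard to distinguish the following cases.*

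*(Y) Some $y\in\Omega_0$ satisfies $y_1+y_2\ge2$ and $\Phi(y)\le1$.*

*(N) No $y$ with $e^{-\epsilon}y^L\le y\le e^\epsilon y^U$ satisfies $y_1+y_2\ge2e^{-\epsilon}$ and $\Phi(y)\le e^\epsilon$.*

*Proof.* We reduce from SUBSET SUM with weights $\alpha_1,\dots,\alpha_m$ and target $\alpha_0$. All implied constants below are at most exponential in a polynomial of its length. So parameters chosen "small" need only polynomially many bits.

*(a) Digit extraction.* We use a standard piecewise linear construction. For $\xi_0\in[0,1]$, set $\varrho_0=\xi_0$ and

$$
b_i=(3\varrho_{i-1}-1)_+-(3\varrho_{i-1}-2)_+,\qquad \varrho_i=3\varrho_{i-1}-2b_i .
$$

Consider the equations

$$
(2b_i-1)_+=b_i\quad(1\le i\le m),\qquad \sum_i\alpha_ib_i=\alpha_0 .
\tag{10}
$$

The first group forces $b_i\in\{0,1\}$. Every binary vector is produced by $\xi_0=\sum_i2b_i3^{-i}$. So (10) is solvable exactly when the SUBSET SUM instance is.

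Name the positive parts $\xi_1,\dots,\xi_{3m}$ in order of evaluation. Then $\xi_i=(s_i)_+$, where $s_i$ is affine in $\xi_0,\dots,\xi_{i-1}$. The equations (10) become affine equations $E_j(\xi)=0$. At the values of $\xi_0$ just listed, $|s_i|\le2$.

*(b) A quadratic program over a box.* For $\xi_0\in[0,1]$ and $\xi_i,\xi_i'\in[0,2]$, let

$$
\mathcal Q=\sum_{i=1}^{3m}\omega^{2i}\big[(\xi_i-\xi_i'-s_i)^2+2\xi_i\xi_i'\big]+\omega^{6m+2}\sum_jE_j^2 ,
$$

where $\omega>0$ is rational. Every summand is nonnegative. The $i$th square bracket vanishes exactly when $\xi_i=(s_i)_+$ and $\xi_i'=(-s_i)_+$. Hence $\min\mathcal Q=0$ exactly for yes-instances.

Collect $v_0=\xi_0$ and all $\omega^i\xi_i$, $\omega^i\xi_i'$ into a vector $v$, which ranges over a box $\prod_i[0,V_i]$. The $i$th square bracket equals

$$
\xi_i^2+\xi_i'^2-2s_i(\xi_i-\xi_i')+s_i^2 .
$$

The linear parts of $\omega^is_i$ and $\omega^{3m+1}E_j$ have coefficients $O(\omega)$ in $v$. So the quadratic part of $\mathcal Q+v_0^2$ has matrix $\mathrm{Id}+O(\omega)$. For small $\omega$ this matrix is strictly diagonally dominant, and we may write

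$$
\mathcal Q(v)+v_0^2=\sum_{i<j}w_{ij}(v_i\pm v_j)^2+\sum_i(d_iv_i^2+h_iv_i)+h,
\tag{11}
$$

with $w_{ij}\ge0$, $d_i>0$, and one sign for each pair.

A rational quadratic program over a polytope has a minimizer of polynomial bit length [21]. Hence we can compute $\mu>0$, of polynomial bit length, such that $\min\mathcal Q\ge\mu$ for no-instances.

*(c) Removing the plus signs.* We use the doubling device of Gremban [22]. Introduce $u_i^+\in[0,V_i]$ and $u_i^-\in[-V_i,0]$. Define $\widetilde{\mathcal Q}(u)$ from the right side of (11) by the replacements

$$
\begin{aligned}
(v_i-v_j)^2&\to\tfrac12\big[(u_i^+-u_j^+)^2+(u_i^--u_j^-)^2\big],\\
(v_i+v_j)^2&\to\tfrac12\big[(u_i^+-u_j^-)^2+(u_i^--u_j^+)^2\big],\\
d_iv_i^2+h_iv_i&\to\tfrac12\big[d_i(u_i^+)^2+h_iu_i^++d_i(u_i^-)^2-h_iu_i^-\big].
\end{aligned}
$$

For $v=(u^+-u^-)/2$, convexity of the square gives $\widetilde{\mathcal Q}(u)\ge\mathcal Q(v)+v_0^2$. Equality holds when $u^-=-u^+$.

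*(d) The posynomial.* Associate a variable $y=1+\tau u$ with each coordinate $u$, where $\tau$ is small. Its bounds are those inherited from $u$. We have

$$
(y/y')^c+(y'/y)^c=2+c^2\tau^2(u-u')^2+O(\tau^3),
$$

$$
(d_i\pm\tau h_i)\,y+d_i/y=2d_i\pm\tau h_i+\tau^2(d_iu^2\pm h_iu)+O(\tau^3).
$$

The coefficients on the left are positive for small $\tau$. Summing gives a posynomial $\Phi_1$ equal to a known rational constant plus $\tau^2\widetilde{\mathcal Q}(u)+O(\tau^3)$.

Label the variables so that $y_1=1+\tau u_0^+$ and $y_2=1+\tau u_0^-$. Add two variables $y_3,y_4\in[1/2,2]$, and put

$$
\Phi_2=\frac{c+1}{c}\big[(y_1/y_3)^c+cy_3+(y_2/y_4)^c+cy_4\big].
$$

Its minimum over $y_3,y_4$ is

$$
\frac{(c+1)^2}{c}\big(y_1^{c/(c+1)}+y_2^{c/(c+1)}\big).
$$

Fix $v_0=(u_0^+-u_0^-)/2$. Subject to $y_1+y_2\ge2$, this expression is smallest when $u_0^-=-u_0^+$. It then equals $2(c+1)^2/c-\tau^2v_0^2+O(\tau^3)$. Together with (c), this gives

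$$
\min\{\Phi_1+\Phi_2:\ y\in\Omega_0,\ y_1+y_2\ge2\}=C_0+\tau^2\min\mathcal Q+O(\tau^3),
$$

where $C_0>0$ is a known rational number. Choose $\tau$ so that the error is at most $\tau^2\mu/3$, and set

$$
\Phi=\frac{\Phi_1+\Phi_2}{C_0+\tau^2\mu/3}.
$$

The minimum of $\Phi$ is at most $1$ for yes-instances. For no-instances it exceeds $1$ by at least a known number of polynomial bit length.

Finally, a point satisfying the relaxed constraints in (N) is within $O(\epsilon)$ of a feasible point. Indeed, project it onto the box and replace $y_2$ by $\max\{y_2,2-y_1\}$. The result stays in the box, because $y_1\ge1=y_2^U$. Since $\ln\Phi$ is $2c$-Lipschitz in $\ln y$, no-instances satisfy (N) for small $\epsilon$. ∎

### 5.3. The Dichotomy

**Theorem 12.** *Let $\mathcal M$ be a finite set of shapes containing $y_1$ and $1/y_1$. Consider solving $\mathcal M$-instances to tolerance $\epsilon$, with exponents in unary and $\epsilon$ in binary.*

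*(a) If every shape in $\mathcal M$ is balanced, the problem is solvable in polynomial time for all fixed $p$, $r$, and $T$. Otherwise it is NP-hard for $p=r=2$ and $T=1$.*

*(b) Let $T$ be unrestricted. If $\mathcal M=\{y_1,1/y_1\}$, the problem is solvable in polynomial time for all fixed $p$ and $r$. Otherwise it is NP-hard for $p=r=2$.*

*Proof.* Both positive statements follow from Theorem 9 and Lemma 10. For hardness we simulate an instance of Theorem 11, keeping the reversed constraint $(y_1+y_2)/2\ge1$.

*(a)* Let $\mathfrak m\in\mathcal M$ be unbalanced. We use equations $\varrho_e=1$, $e=1,\dots,J$, where each $\varrho_e$ is a positive rational multiple of a variable or of an instance of $\mathfrak m$. One constraint enforces all of them:

$$
f_1=\Big(\frac{1+\sum_e\varrho_e}{J+1}\Big)^{J+1}\prod_e\varrho_e^{-1}\le1 .
\tag{12}
$$

Clearly $f_1=1$ when the equations hold. Conversely, replace $1$ and $\varrho_e$ by two copies of their mean and apply the arithmetic–geometric mean inequality. This gives, for every $e$,

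$$
f_1\ge\frac{(1+\varrho_e)^2}{4\varrho_e}\ge1+\frac{(\ln\varrho_e)^2}{4}.
\tag{13}
$$

Such equations can fix a variable at $1$. They can also copy a variable: with a tuple $w$ of new variables, $\mathfrak m(y,w)=\mathfrak m(y',w)=1$ is solvable exactly when $y=y'$.

With these two operations, $\mathfrak m$ realizes a monomial $y^ay'^b$ with $|a|>|b|>0$. If two of its exponents differ in absolute value, fix all other variables at $1$. Otherwise $\mathfrak m$ has at least three variables, and two of its exponents are equal. Put a variable and its copy in those two positions, keep a third variable, and fix the rest at $1$.

Take the instance of Theorem 11 with $c=|a|$, and let $n$ be its number of variables. For each $j$, introduce $v_j$ with $y_j^av_j^b=1$. Then $(y_i/y_j)^a=y_i^av_j^b$. So $\Phi$ can be written as one permitted bracket, which we take as $f_0$.

For each upper bound, introduce new variables satisfying

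$$
(y_i/y_i^U)^aw_1^b=1,\qquad w_s^aw_{s+1}^b=1\quad(1\le s<2s_0).
$$

Then $w_{2s_0}=(y_i/y_i^U)^\Gamma$, where $\Gamma=(a/b)^{2s_0}$. A chain of polynomial length gives $\Gamma\ge\ln(4n)/\epsilon$. Build the same chain for $y_i/y_i^L$. Using the ends of the upper chains and the reciprocals of the ends of the lower chains, one bracket expresses

$$
f_2=\frac1{2n}\sum_i\big[(y_i/y_i^U)^\Gamma+(y_i^L/y_i)^\Gamma\big]\le1 .
$$

Every positive $y$ extends to a solution of all the equations. In case (Y), we therefore obtain a free instance with $v^*\le1$.

Conversely, suppose that some point is $\epsilon'$-feasible and has $f_0\le e^{3\epsilon'}$. In logarithmic variables, the equations form a consistent linear system with an integer matrix of polynomial size. By (13), its residuals are $O(\sqrt{\epsilon'})$. By Cramer's rule, an exact solution lies within distance $2^{\operatorname{poly}}\sqrt{\epsilon'}$, where the polynomial does not involve $\epsilon'$.

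For a suitable $\epsilon'$ of polynomial bit length, that exact solution satisfies

$$
\Phi\le e^\epsilon,\qquad y_1+y_2\ge2e^{-\epsilon},\qquad f_2\le2 .
$$

The last inequality places $y$ in the enlarged box, so (N) fails. Solving the free instance to tolerance $\epsilon'$ therefore distinguishes (Y) from (N).

*(b)* Let $\mathfrak m\in\mathcal M$ differ from $y_1^{\pm1}$. For a new variable $y'$, the shape $\mathfrak m/y'$ is unbalanced. Build the chains and $f_2$ as in (a) from equations of this shape, and replace (12) by

$$
f_1=\prod_e\frac{(1+\varrho_e)^2}{4\varrho_e}\le1 .
$$

For $\varrho_e=\beta\mathfrak m/y'$, the factor equals $(y'+\beta\mathfrak m)^2/(4\beta\mathfrak m y')$, so it is permitted. Inequality (13) still holds.

Take $c=1$ in Theorem 11. Let $t_l$ be the terms of $\Phi$, put $\tau=\epsilon/2$, and set

$$
f_0=\frac{\prod_l(1+\tau t_l)}{1+\tau+\tau^2}.
$$

These factors are permitted, since $1+\beta y_i/y_j=(y_j+\beta y_i)/y_j$. The numerator lies between $1+\tau\Phi$ and $e^{\tau\Phi}$. Hence $\Phi\le1$ implies $f_0\le1$, and $f_0\le1+\tau^2/2$ implies $\Phi\le1+2\tau\le e^\epsilon$. The argument ends as in (a). ∎

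**Remark 13.** Assume P ≠ NP. The instances of Theorem 11 have $\kappa=O(n)$. Therefore $1/\eta$ cannot be replaced by $\log(1/\eta)$ in Theorem 7. Writing the bounds as monomial constraints shows that $p$ cannot be unrestricted in Theorem 9. Theorem 12 shows that $\kappa$ cannot be replaced by $\log\kappa$, since Cramer's rule always gives an imbalance bound of polynomial bit length.

The rank cannot be unrestricted either. The constraints

$$
\sum_i(y_i^4+13y_i^2+4)\le y_0\le\sum_i(6y_i^3+12y_i)
$$

imply $\sum_i(y_i-1)^2(y_i-2)^2\le0$. Adding $\sum_i\alpha_iy_i\le\alpha_0+\sum_i\alpha_i$ and $\sum_i2\alpha_i/y_i\le2\sum_i\alpha_i-\alpha_0$ encodes SUBSET SUM with $p=3$, $T=1$, and balanced shapes. The first added inequality bounds all $y_i$. So for a tolerance of polynomial bit length, every $\epsilon$-feasible point rounds to a solution.

## 6. Concluding Remarks

With a fixed number of constraints, a reversed constraint of fixed rank, unary exponents, and polynomially bounded imbalance, free instances of (MP) can be solved globally in time polynomial in the input length and the number of accurate digits. The numbers of variables, terms, and brackets may all grow. Unless P = NP, the algorithm covers every class of Theorem 12 that is tractable for all fixed $p$ and $r$.

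These are complexity results. The degree of the polynomial grows with $p+r$, and we make no claim about practical performance. We also leave open whether the outer exponents $\gamma_k$ may be given in binary when the number of brackets is unrestricted. In that case the subdivision of Section 3.1 can have exponential size.

## References

[1] L.-P. Yang, P.-P. Shen, and Y.-G. Pei, "A global optimization approach for solving generalized nonlinear multiplicative programming problem," *Abstract and Applied Analysis*, 2014.

[2] R. J. Duffin and E. L. Peterson, "Geometric programming with signomials," *Journal of Optimization Theory and Applications*, vol. 11, pp. 3–35, 1973.

[3] H. Tuy, "Convex programs with an additional reverse convex constraint," *Journal of Optimization Theory and Applications*, vol. 52, pp. 463–486, 1987.

[4] V. Chandrasekaran and P. Shah, "Relative entropy relaxations for signomial optimization," *SIAM Journal on Optimization*, vol. 26, pp. 1147–1173, 2016.

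[5] P. M. Pardalos and S. A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard," *Journal of Global Optimization*, vol. 1, pp. 15–22, 1991.

[6] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *Journal of Global Optimization*, vol. 9, pp. 113–119, 1996.

[7] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Mathematical Programming*, vol. 57, pp. 279–311, 1992.

[8] S. Mittal and A. S. Schulz, "An FPTAS for optimizing a class of low-rank functions over a polytope," *Mathematical Programming*, vol. 141, pp. 103–120, 2013.

[9] P. Bürgisser, Y. Li, H. Nieuwboer, and M. Walter, "Interior-point methods for unconstrained geometric programming and scaling problems," arXiv:2008.12110, 2020.

[10] S. Friedland and S. Gaubert, "Complexity of geometric programming in the Turing model and application to nonnegative tensors," arXiv:2301.10637, 2023.

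[11] A. I. Barvinok, "Feasibility testing for systems of real quadratic equations," *Discrete & Computational Geometry*, vol. 10, pp. 1–13, 1993.

[12] D. Bienstock, "A note on polynomial solvability of the CDT problem," *SIAM Journal on Optimization*, vol. 26, pp. 488–498, 2016.

[13] P. Pébay, J. M. Rojas, and D. C. Thompson, "Optimizing n-variate (n+k)-nomials for small k," *Theoretical Computer Science*, vol. 412, pp. 1457–1469, 2011.

[14] H. Konno, P. T. Thach, and H. Tuy, *Optimization on Low Rank Nonconvex Structures*, Kluwer, 1997.

[15] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra and Its Applications*, vol. 139, pp. 165–170, 1990.

[16] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Mathematical Programming*, vol. 74, pp. 79–120, 1996.

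[17] F. Ekbatani, B. Natura, and L. A. Végh, "Circuit imbalance measures and linear programming," in *Surveys in Combinatorics 2022*, Cambridge University Press, 2022.

[18] A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, 2016.

[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[20] J. Renegar, "On the computational complexity of approximating solutions for real algebraic formulae," *SIAM Journal on Computing*, vol. 21, pp. 1008–1025, 1992.

[21] S. A. Vavasis, "Quadratic programming is in NP," *Information Processing Letters*, vol. 36, pp. 73–77, 1990.

[22] K. D. Gremban, *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*, Ph.D. thesis, Carnegie Mellon University, 1996.
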